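# The Number of Gaussian Measurements Needed for Sum-of-Squares Certificates in High-Dimensional Elastic ℓ_q Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighted algorithms for elastic $\ell_q$ regularization return critical points. We ask how many measurements are needed to prove that such a point is the global minimizer. For Gaussian $m\times N$ matrices and $s$-sparse signals with nonzero entries of comparable size, we determine this number up to a constant factor for sum-of-squares certificates of any sufficiently large fixed degree, when the ridge weight is below an explicit critical level. We assume that the regularization parameter $\lambda$ is small, that $\log N\le\sqrt s$, and that $m$ is large enough for recovery. The lower bound also requires $N$ to exceed a power of $m/\lambda$ that depends on the degree.

Without ridge term and noise, the number is
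$$s\log N+(1-q)^2s^{2-q/2}(\log N)^{1-q/2},$$
uniformly in $0\le q<1$. For fixed $q$, a fixed positive subcritical ridge weight lowers it to $s^{3/2}(\log N)^{1/2}$. Above the critical level, order $s\log N$ measurements suffice. We also determine the effect of noise. The upper bound is attained by a test with $O(mN^2)$ operations, and the lower bound uses no complexity assumption.

**Keywords:** Compressed Sensing, Elastic $\ell_q$ Minimization, Global Optimality, Sum of Squares, Sample Complexity

## 1. Introduction

In compressed sensing, a vector $x\in\mathbb R^N$ with $s$ nonzero entries is to be reconstructed from $b=Ax+e$, where $A\in\mathbb R^{m\times N}$ and $e$ is noise. Penalties $\|z\|_q^q$ with $q<1$ permit recovery under weaker conditions than the $\ell_1$ norm [1] [2]. Adding the ridge term of the elastic net [3] gives the elastic $\ell_q$ problem
$$\min_{z\in\mathbb R^N}F(z)=\frac12\|Az-b\|_2^2+\lambda\sum_{j=1}^N\varphi(z_j),\qquad \varphi(t)=|t|^q+\rho t^2. \tag{1}$$
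We allow $q=0$, with $|t|^0=1$ for $t\ne0$ and $|0|^0=0$.

Zhang and Ye [4] treated (1) with an adaptive form of reweighted $\ell_1$ minimization [5]. For rational $q$ and a positive limiting smoothing parameter, they turned the stationarity conditions into polynomial equations and proved convergence to a critical point of the smoothed problem. Such a theorem does not tell the user whether (1) has been solved. Global minimization is NP-hard in general, already for $\rho=0$ [6]. Under restricted eigenvalue conditions, the global minimizer of a concave regularization problem can be identified [7]. However, conditions of this kind are believed to be hard to verify for a given matrix [8] [9].

Verifiable optimality has mostly been studied for cardinality constraints with a ridge term. Pilanci, Wainwright and El Ghaoui [10] characterized exactness of the Boolean relaxation and studied it for Gaussian matrices with $m$ of order $s\log N$. Dong [11] characterized exactness of a stronger semidefinite relaxation. Bertsimas and Van Parys [12] observed that exact solvers become fast once $m$ passes a threshold. Cifuentes and Li [13] gave a semidefinite relaxation whose gap tends to zero when $m\gg s^2\log N$. We know of no published matching bounds for (1) with $0<q<1$.

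In this paper, we find the threshold for sum-of-squares certificates. These include the Lasserre hierarchy [14] applied to coordinatewise polynomial reformulations of (1). We assume that $A$ is Gaussian, that the nonzero $|x_i|$ lie in a fixed interval $[1,K]$, and that the parameters satisfy (2) below. For the lower bound in degree $d$ we also assume $N\ge(m/\lambda)^{Cd}$. For a sufficiently large fixed degree and no noise, the result is as follows, where $L=\log N$.

| Ridge weight | Measurements for a certificate, up to constants |
|---|---|
| $\rho=0$ | $sL+(1-q)^2s^{2-q/2}L^{1-q/2}$, necessary and sufficient |
| $\rho>0$ subcritical, with $\rho,q$ fixed | $s^{3/2}L^{1/2}$, necessary and sufficient |
| $\rho$ supercritical | $sL$, sufficient |

For signals with nonzero entries $\pm1$, the critical weight tends to $1-q$ as $\lambda\to0$. In all three cases the global minimizer can be *found* from order $sL$ measurements. Thus the $\ell_{1/2}$ problem is solved at order $sL$, but the solution is certified only at order $s^{7/4}L^{3/4}$. Without a ridge term, this gap disappears exactly when $1-q=O((L/s)^{1/4})$. The general formula, including noise, is (5).

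The upper bound develops the classical coherence argument [15]. The lower bound plants a linear relation among columns, as in [9], and uses the low-degree projection of a planted density, as in pseudo-calibration [16]. Positivity of such constructions is usually proved with graph matrices [16] [17]. We prove it by a short general lemma on sampling the alphabet of a product space. Sampling the *variables* of a relaxation was studied earlier in [18].

The paper proceeds as follows. Section 2 gives the setting and the certification algorithm. Section 3 proves that the algorithm is correct. Section 4 proves the matching lower bound, and Section 5 concludes.

## 2. A Certification Algorithm for Elastic ℓ_q Regularization

Fix $K\ge1$ and $\gamma\in(0,1)$. Positive constants $c,C,C_0,\dots$ depend only on $K$ and $\gamma$. We write $\|\cdot\|$ for the Euclidean norm, $a_j$ for the columns of $A$, and
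$$\delta=1-q,\qquad L=\log N,\qquad U=(sL)^{1/4}.$$

In the *Gaussian model*, $A$ has independent $\mathcal N(0,1/m)$ entries and $b=Ax+e$. The vectors $x$ and $e$ are fixed, $\|e\|=\sigma$, the support $S$ of $x$ has size $s$, and $1\le|x_i|\le K$ on $S$. We assume
$$
\begin{gathered}
0\le q<1,\qquad 0<\lambda\le10^{-3},\qquad 0\le\rho\le2,\qquad 1\le L\le\sqrt s,\\
N\ge m\ge C_*\,(s+\sigma^2/\lambda^2)\,L,
\end{gathered}\tag{2}
$$
with $C_*$ sufficiently large. "With high probability" means with probability tending to one as $s\to\infty$, uniformly in the other parameters.

For $i\in S$, let $\xi_i\in[3/4,K]$ be the unique solution in this interval of $\xi+\lambda\varphi'(\xi)=|x_i|$. We call the ridge weight

- *subcritical* if $\rho\,\xi_i^{2-q}\le(1-\gamma)\delta$ for at least $\gamma s$ indices $i\in S$;
- *supercritical* if $\rho\,\xi_i^{2-q}\ge(1+\gamma)\delta$ for all $i\in S$.

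In particular, $\rho=0$ is subcritical.

**Definition.** A function on a product set has *degree at most $d$* if it is a finite sum of arbitrary real functions, each depending on at most $d$ coordinates. A *certificate of degree $d$* for $F\ge\zeta$ is an identity
$$(1+p_1)(F-\zeta)=p_0\quad\text{on }\mathbb R^N, \tag{3}$$
where $p_0$ and $p_1$ are finite sums of squares of functions of degree at most $d$.

The functions need not be polynomials. Auxiliary variables such as $|z_j|^q$, roots of $|z_j|$ and support indicators are therefore allowed at no cost. A nonnegative function of $d$ coordinates is itself a square. The multiplier $p_1$ lets a certificate use the constraint $F\le\zeta$.

For $V\ge1$, put $\kappa(V)=\min_{0<t\le V}\varphi(t)/t$. The ratio $\varphi(t)/t$ decreases up to $t_0=(\delta/\rho)^{1/(2-q)}$ and then increases, where $t_0=\infty$ if $\rho=0$. The function $\kappa$ is nonincreasing, and
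$$V^{-\delta}\le\kappa(V)\le3,\qquad \kappa(aV)\ge a^{-\delta}\kappa(V)\ \ (a\ge1),\qquad \kappa(\sqrt s)\ge\tfrac15\ \text{ if }\delta\le s^{-1/8}. \tag{4}$$
The last bound follows from the first. Our threshold is
$$m_*=sL+m_1+m_2,\qquad m_1=\frac{\delta^2sU^2}{\kappa(U)^2},\qquad m_2=\frac{\sigma^2L}{\lambda^2\,\kappa(\max\{1,\sigma\})^2}. \tag{5}$$

The algorithm takes a candidate $x^*$, which may come from any method. We work in exact real arithmetic, and $C_0,C_1$ are sufficiently large constants.

---

**Algorithm 1.** Certification of a critical point of (1).

**Input:** $A,b,q,\lambda,\rho$, bounds $K,\sigma$, and a candidate $x^*$ with support $S$ of size $s$.

**Step 1.** Let $r=b-Ax^*$ and $\mu=C_0\sqrt{L/m}$. Let $\Pi$ be the orthogonal projection onto $(\operatorname{range}A_S)^\perp$. For $j\notin S$, compute $\bar a_j=\Pi a_j$ and $\beta_j=A_S^+a_j$, where $A_S^+$ is the pseudoinverse.

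**Step 2.** Return "undecided" unless the following hold for all $i\in S$ and all distinct $j,l\notin S$:

- (T1) $\frac12\le|x_i^*|\le2K$, $\ \langle a_i,r\rangle=\lambda\varphi'(x_i^*)$, $\ A_S^{\mathrm T}A_S\succeq\frac12I$, $\ \|\Pi b\|\le\sigma$;
- (T2) $\frac12\le\|\bar a_j\|^2\le2$, $\ |\langle\bar a_j,\bar a_l\rangle|\le\mu$;
- (T3) $|\langle a_j,\Pi b\rangle|\le\mu\sigma$, $\ |\langle a_j,r-\Pi b\rangle|\le\mu\lambda\sqrt s$;
- (T4) $\|\beta_j\|^2\le C_0s/m$, $\ |\langle\beta_j,\beta_l\rangle|\le C_0U^2/m$.

**Step 3.** Accept if $\rho|x_i^*|^{2-q}\ge\delta$ for all $i\in S$ and $|\langle a_j,r\rangle|\le\lambda/(2K)$ for all $j\notin S$.

**Step 4.** Accept if $m\ge C_1m_*$. Otherwise return "undecided".

---

For $m\le N$, the algorithm uses $O(mN^2)$ operations.

## 3. Correctness of Algorithm 1

We first identify the global minimizer in the Gaussian model, and then show that acceptance yields a certificate. We start with an inequality for
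$$\mathcal B(t,u)=\varphi(u)-\varphi(t)-\varphi'(t)(u-t)$$
and its negative part $\mathcal B_-=\max\{-\mathcal B,0\}$.

**Lemma 1.** *For $\frac12\le|t|\le2K$ and $u\in\mathbb R$,*
$$\mathcal B(t,u)\ge(\rho-\delta|t|^{q-2})(u-t)^2\ge-4\delta(u-t)^2, \tag{6}$$
$$\mathcal B_-(t,u)\le C\delta\,|u-t|\,(1+|u|^q)^{1/2}. \tag{7}$$

*Proof.* For $w>0$, convexity gives $w^{-\delta}\ge1-\delta(w-1)$. Hence
$$|w|^q\ge(1+\delta)w-\delta w^2=1+q(w-1)-\delta(w-1)^2.$$
This also holds for $w\le0$, where the right side is nonpositive. Taking $w=u/t$ and adding the ridge term proves (6).

If $|u|\le4K$, then (6) implies (7). Otherwise let $w=|u/t|\ge2$. Dropping the nonnegative ridge contribution gives
$$\mathcal B(t,u)\ge-|t|^q(\delta+w-w^q).$$
Moreover $w-w^q\le w\min\{1,\delta\log w\}\le4\delta w^{1+q/2}$, as one checks separately for $q\le\frac12$ and $q>\frac12$. Since $|u|\le2|u-t|$, (7) follows. ∎

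Suppose that $x^*$ satisfies (T1). For $z\in\mathbb R^N$, write
$$h=z-x^*,\qquad v=h_S,\qquad y=z_{S^c},\qquad \Phi=\sum_{j\notin S}\varphi(y_j).$$
Expanding the square gives
$$F(z)-F(x^*)=\tfrac12\|Ah\|^2-\langle r,A_{S^c}y\rangle+\lambda\Phi+\lambda\sum_{i\in S}\mathcal B(x_i^*,z_i). \tag{8}$$
Also $\Pi r=\Pi b$ and $r-\Pi b=\lambda(A_S^+)^{\mathrm T}\varphi'(x_S^*)$. Therefore
$$\|r-\Pi b\|\le C\lambda\sqrt s,\qquad F(x^*)\le\tfrac12\|\Pi b\|^2+C\lambda s. \tag{9}$$

The next theorem is of a familiar type, compare [7]. It shows that the statement to be certified is true throughout the range (2).

**Theorem 1.** *In the Gaussian model under (2), with high probability there is a point $x^*$ with support $S$, depending on $A$ only through $A_S$, with the following properties.*

1. *$|x_i^*-\operatorname{sign}(x_i)\xi_i|\le\gamma/20$ for $i\in S$.*
2. *(T1)–(T4) hold. Also $A_S^{\mathrm T}A_S\preceq2I$ and $\|\Pi b\|^2\ge\sigma^2/2$.*
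3. *$x^*$ is the unique global minimizer of $F$.*
4. *$S=\{j:|\langle a_j,b\rangle|>\frac12\}$, and $x_S^*$ minimizes an explicit strongly convex function with Lipschitz gradient.*

*Proof.* With high probability $\frac34I\preceq A_S^{\mathrm T}A_S\preceq2I$. Define $\tilde\varphi$ by replacing $|t|^q$ on $[-\frac12,\frac12]$ with $2^{-q}(1-q/2)+q2^{1-q}t^2$. Then $\tilde\varphi$ is nonnegative and continuously differentiable, and $-1\le\tilde\varphi''\le8$ almost everywhere. Hence
$$E(z)=\tfrac12\|A_Sz-b\|^2+\lambda\sum_{i\in S}\tilde\varphi(z_i)$$
is $\frac12$-strongly convex. Let $x_S^*$ be its minimizer, and put $\bar x_i=\operatorname{sign}(x_i)\xi_i$.

(1) We use a leave-one-out argument. Fix $i\in S$. Minimize the analogous function on $\mathbb R^{S\setminus\{i\}}$ with data $b-x_ia_i$, and let $r^{(i)}$ be the residual. It is independent of $a_i$. Comparison with $x_{S\setminus\{i\}}$ gives $\|r^{(i)}\|^2\le\sigma^2+Cs$.

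Extend this minimizer to $z'\in\mathbb R^S$ by $z_i'=\bar x_i$. Then
$$\partial_lE(z')=-(x_i-\bar x_i)\langle a_l,a_i\rangle\quad(l\ne i),$$
$$\partial_iE(z')=-\langle a_i,r^{(i)}\rangle-(x_i-\bar x_i)(\|a_i\|^2-1).$$
Gaussian tail bounds give $\|\nabla E(z')\|\le C(\sigma+\sqrt s)\sqrt{L/m}$, simultaneously for all $i$. By strong convexity, $|x_i^*-\bar x_i|\le2\|\nabla E(z')\|\le\gamma/20$ when $C_*$ is large.

(2) By part 1, $\tilde\varphi=\varphi$ near each $x_i^*$. Together with $\Pi b=\Pi e$, this gives (T1). With high probability,
$$\|e-\Pi e\|^2\le2\|A_S^{\mathrm T}e\|^2\le C\sigma^2s/m\le\sigma^2/2.$$
Now condition on $A_S$. The other columns remain independent Gaussian vectors. Tail bounds, (9) and a union bound give (T2) and (T3).

The $\beta_j$ are independent centered Gaussian vectors in $\mathbb R^s$ with covariance at most $2I/m$. Thus $\|\beta_j\|^2\le C(s+L)/m\le Cs/m$ for all $j$. Given such a $\beta_j$, the variable $\langle\beta_j,\beta_l\rangle$ is Gaussian with variance at most $Cs/m^2$. Another union bound gives (T4).

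(3) By [19, Theorem 1], with high probability
$$\|Ah\|\ge\tfrac14\|h\|-9\sqrt{L/m}\,\|h\|_1\quad\text{for all }h\in\mathbb R^N.$$
Suppose that $F(z)\le F(x^*)$. Then $\Phi\le\sigma^2/\lambda+Cs$ by (9). Splitting the entries of $y$ at magnitude one gives
$$\|h\|_1\le\sqrt s\,\|v\|+\Phi+\sqrt\Phi\,\|y\|.$$
Let $\epsilon=1/20$. For large $C_*$, it follows that $\|h\|^2\le32\|Ah\|^2+\epsilon(\|h\|^2+\Phi)$. Hence
$$\tfrac12\|Ah\|^2\ge320\lambda\|Ah\|^2\ge5\lambda\|h\|^2-10\epsilon\lambda\Phi.$$
By (T3) and (2),
$$|\langle r,A_{S^c}y\rangle|\le\epsilon\lambda\|y\|_1\le\epsilon\lambda(\Phi+\|y\|^2).$$
Now (6) and (8) give $0\ge(1-\epsilon)\|h\|^2+(1-11\epsilon)\Phi$, so $h=0$.

(4) For every $j$, we have $\langle a_j,b\rangle=x_j\|a_j\|^2+\langle a_j,b-x_ja_j\rangle$, and $b-x_ja_j$ is independent of $a_j$. Tail bounds give $|\langle a_j,b\rangle-x_j|\le\frac14$ for all $j$. ∎

We turn to certificates. Assume (T1)–(T4), and write $f\preccurlyeq g$ if
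$$g-f=p_0+(F(x^*)-F)\,p_1,$$
where $p_0,p_1$ are sums of squares of functions whose degree is bounded by an absolute constant. Thus $F\preccurlyeq F(x^*)$, and the relation $F(x^*)\preccurlyeq F$ is exactly a certificate (3). We use three rules.

- A sum of nonnegative functions of at most two coordinates is $\succcurlyeq0$.
- Sums and products of functions $\succcurlyeq0$ are $\succcurlyeq0$. In particular, $0\preccurlyeq f\preccurlyeq g$ implies $f^2\preccurlyeq g^2$.
- For vectors $f,g$ with entries of bounded degree, $2\langle f,g\rangle\preccurlyeq\|f\|^2+\|g\|^2$ and, by Lagrange's identity, $\langle f,g\rangle^2\preccurlyeq\|f\|^2\|g\|^2$.

We take only a fixed number of products, so all degrees stay bounded.

Let $\bar A$ and $B$ have columns $\bar a_j$ and $\beta_j$, and put
$$Y=\|y\|_1,\qquad R=\|\bar Ay\|^2,\qquad W=\|v+By\|^2.$$

**Lemma 2.** *Let $V\ge1$, and suppose that $\Phi\preccurlyeq V\kappa(V)/(4\mu)$. Then*
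$$Y\preccurlyeq\frac{20(\Phi+R)}{\kappa(V)},\qquad Y^2\preccurlyeq\frac{24R}{\mu}+\frac{8\Phi^2}{\kappa(V)^2}. \tag{10}$$

*Proof.* Let $u_j=\operatorname{sign}(y_j)$ if $|y_j|>V$, and $u_j=0$ otherwise. Put $n=\|u\|_1$ and $X=\langle\bar Au,\bar Ay\rangle$. Since $n\preccurlyeq\Phi/\varphi(V)$, we have $n\preccurlyeq\Phi$ and $\mu n\preccurlyeq\frac14$. Also $\langle u,y\rangle\succcurlyeq Y-\Phi/\kappa(V)$.

Applying (T2) term by term gives
$$X\succcurlyeq\tfrac12\langle u,y\rangle-\mu nY\succcurlyeq\frac Y4-\frac{\Phi}{2\kappa(V)},\qquad \|\bar Au\|^2\preccurlyeq2n+\mu n^2\preccurlyeq3n.$$
Thus $0\preccurlyeq Y\preccurlyeq4X+2\Phi/\kappa(V)$. The first bound in (10) follows from $2X\preccurlyeq3n+R$ and $\kappa(V)\le3$. The second follows by squaring and using $X^2\preccurlyeq3nR\preccurlyeq3R/(4\mu)$. ∎

We can now prove the upper bound.

**Theorem 2.** *Assume the first line of (2). There is an absolute constant $d_0$ with the following properties.*

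1. *For arbitrary $A$ and $b$, if Algorithm 1 accepts $x^*$, then $F\ge F(x^*)$ has a certificate of degree $d_0$. If it accepts in Step 3, degree one suffices.*
2. *In the Gaussian model under (2), suppose that $m\ge C_1m_*$ or that $\rho$ is supercritical. Then Algorithm 1 accepts the global minimizer with high probability. In the supercritical case it accepts in Step 3.*

*Proof.* (1) Suppose that the algorithm accepts in Step 3. Then $t_0\le2K$, so $\varphi(t)\ge|t|/(2K)$ for all $t$. Hence $\lambda\varphi(y_j)-\langle a_j,r\rangle y_j\ge0$ for $j\notin S$. By (6), each $\mathcal B(x_i^*,z_i)$ is also nonnegative. Thus (8) is a certificate of degree one.

Suppose now that $m\ge C_1m_*$. Put $V_1=\max\{1,\sigma\}$ and $V_2=\min\{U/\delta,\sqrt s\}$. For any prescribed constant $\epsilon>0$, a large $C_1$ ensures
$$\mu\sigma\le\epsilon\lambda\kappa(V_1),\qquad \mu s\le\epsilon V_2\kappa(V_2),\qquad \delta^2sU^2\le\epsilon m\,\kappa(V_2)^2,\qquad s\le\epsilon m. \tag{11}$$
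The first and last inequalities are immediate. By (4), $\kappa(V_2)\ge\delta^\delta\kappa(U)\ge\kappa(U)/2$. This gives the third inequality, and also the second when $V_2=U/\delta$, because $U^4=sL$. If $V_2=\sqrt s$, then $\delta\le(L/s)^{1/4}\le s^{-1/8}$. In that case the second inequality follows from (4) and $m\ge C_1sL$.

The constants $C$ below do not depend on $\epsilon$, which is chosen sufficiently small.

*The noise term.* If $\Phi\preccurlyeq C\sigma^2/\lambda$, then (11) lets us apply Lemma 2 with $V_1$. By (T3), we then obtain
$$\langle\Pi b,\bar Ay\rangle\preccurlyeq\mu\sigma Y\preccurlyeq(\lambda\Phi+R)/8. \tag{12}$$
We will show later that (12) holds in every case.

*The total penalty.* Let $\Phi'=\sum_{j=1}^N\varphi(z_j)$. From $\frac12\|\bar Ay-\Pi b\|^2+\lambda\Phi'\preccurlyeq F\preccurlyeq F(x^*)$ and (9), we get
$$\lambda\Phi'\preccurlyeq\tfrac12\sigma^2+C\lambda s,\qquad \lambda\Phi'+\tfrac12R\preccurlyeq\langle\Pi b,\bar Ay\rangle+C\lambda s.$$
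If $\sigma^2\le\lambda s$, the first relation gives $\Phi'\preccurlyeq Cs$. Otherwise it gives $\Phi\preccurlyeq C\sigma^2/\lambda$, so (12) can be inserted in the second relation. In both cases
$$\Phi\preccurlyeq\Phi'\preccurlyeq Cs. \tag{13}$$

*The coordinates in $S$.* By (11) and (13), Lemma 2 applies with $V_2$. Since $V_2\le\sqrt s$, we have $\mu\sqrt s\le\epsilon\kappa(V_2)$. Therefore
$$\mu\lambda\sqrt s\,Y\preccurlyeq(\lambda\Phi+R)/8. \tag{14}$$
By (T2), $\|y\|^2\preccurlyeq2R+2\mu Y^2$. Using (T4) and $s\mu\le C_0U^2$, and then (10) and (11), we find
$$\|By\|^2\preccurlyeq\frac{Cs}{m}R+\frac{CU^2}{m}Y^2\preccurlyeq C\sqrt{\frac sm}\,R+\frac{CU^2\Phi^2}{m\kappa(V_2)^2}\preccurlyeq R+\frac{C\epsilon\,\Phi^2}{\delta^2s}. \tag{15}$$
Let $\Psi=\sum_{i\in S}\mathcal B_-(x_i^*,z_i)$. By (7), the Cauchy–Schwarz rule and (13), we have $\Psi^2\preccurlyeq C\delta^2s\|v\|^2$. Since $\|v\|^2\preccurlyeq2W+2\|By\|^2$,
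$$\Psi^2\preccurlyeq C\delta^2s(W+R)+C\epsilon\,\Phi^2. \tag{16}$$

*Combining the estimates.* Put $Z=W+R+\lambda\Phi$. Let $t\ge0$ be any number such that
$$\langle\Pi b,\bar Ay\rangle\preccurlyeq t+(\lambda\Phi+R)/8.$$
The decomposition $Ah=A_S(v+By)+\bar Ay$ is orthogonal, so $\|Ah\|^2\succcurlyeq\frac12W+R$. Hence (8), (T3) and (14) give
$$F-F(x^*)\succcurlyeq Z/4-t-\lambda\Psi. \tag{17}$$
In particular, $0\preccurlyeq Z\preccurlyeq4t+4\lambda\Psi$. Square this, insert (16), and absorb the term $C\epsilon\lambda^2\Phi^2\preccurlyeq Z^2/2$. The result is
$$Z^2\preccurlyeq64t^2+C\lambda^2\delta^2s(W+R). \tag{18}$$

We now prove (12) in general. If $\sigma\le\lambda\sqrt s$, it follows from (14). Otherwise take $t=2\sigma^2$, which is allowed because $\langle\Pi b,\bar Ay\rangle\preccurlyeq2\sigma^2+R/8$. Then (18) gives
$$Z^2\preccurlyeq C\sigma^4+C\sigma^2Z\preccurlyeq C'\sigma^4+Z^2/2.$$
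Hence $\lambda\Phi\preccurlyeq Z\preccurlyeq\sigma^2+Z^2/(4\sigma^2)\preccurlyeq C\sigma^2$, which is the hypothesis under which we proved (12).

We may therefore take $t=0$. Now (18) gives $\Phi^2\preccurlyeq C\delta^2s(W+R)$, and (15) gives $\|By\|^2\preccurlyeq2(W+R)$. By (6), $\Psi\preccurlyeq4\|v\|^2\preccurlyeq24Z$. Finally, (17) yields
$$F-F(x^*)\succcurlyeq(\tfrac14-24\lambda)Z\succcurlyeq0.$$

(2) By Theorem 1, the minimizer passes Step 2. This settles the case $m\ge C_1m_*$. In the supercritical case, Theorem 1 gives
$$\rho|x_i^*|^{2-q}\ge(1-\gamma/10)^2(1+\gamma)\delta\ge\delta.$$
Also $|\langle a_j,r\rangle|\le\mu(\sigma+\lambda\sqrt s)\le\lambda/(2K)$ for $j\notin S$ when $C_*$ is large. Hence Step 3 accepts. ∎

## 4. Optimality of Algorithm 1 among Sum-of-Squares Certificates

If we could choose a few columns freely from $\mathbb R^m$, we could build a point better than $x^*$. We will show that a certificate of low degree cannot distinguish this free choice from a choice among the actual columns of $A$. The main tool is the matrix Hoeffding inequality.

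**Lemma 3** ([20, Theorem 1.3]). *Let $X_1,\dots,X_M$ be independent centered symmetric random matrices of order $p$, with operator norms at most $\Lambda$. For $\eta>0$,*
$$\mathbb P\Big\{\lambda_{\max}\Big(\frac1M\sum_jX_j\Big)\ge\eta\Big\}\le p\,e^{-M\eta^2/(8\Lambda^2)}.$$

Let $(\Omega,\pi)=\prod_{i=1}^n(\Omega_i,\pi_i)$ be a finite product probability space of full support. We call its coordinates *slots*. To *sample* slot $i$ means to draw $M$ independent symbols from $\pi_i$ and to replace $(\Omega_i,\pi_i)$ by the uniform distribution on the $M$ draws. Repeated symbols count as different points. Every function on $\Omega$ induces a function on the sampled space.

**Lemma 4.** *Let $d\ge1$ and $\Lambda\ge1$. Suppose that $|f|\le\Lambda$ on $\Omega$ and*
$$\mathbb E_\pi[fg^2]\ge\Lambda^{-1}\,\mathbb E_\pi g^2$$
*for all $g$ of degree at most $d$. Sample any prescribed set of slots independently, and let $\widehat{\mathbb E}$ be expectation on the resulting product space. Then*
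$$\widehat{\mathbb E}[fg^2]\ge(2\Lambda)^{-1}\,\widehat{\mathbb E}g^2$$
*for all $g$ of degree at most $d$ on that space, except with probability at most*
$$n\,\big(\max\{M,|\Omega_1|,\dots,|\Omega_n|\}\big)^n\exp\Big(-\frac{M}{2^{11}n^4\Lambda^8}\Big). \tag{19}$$

*Proof.* We sample one slot at a time. Put $\eta=1/(2n\Lambda)$. Suppose that the current space satisfies $\mathbb E[fg^2]\ge(\theta+\eta)\mathbb Eg^2$ in degree $d$. We show that the bound $\theta$ is likely to hold after slot $i$ is sampled.

Let $\mathcal H$ be the space of functions of degree at most $d$ of the other slots, with the current $L^2$ inner product. Let $\mathcal H_1$ be the subspace of degree at most $d-1$, and let $\mathcal H_0$ be its orthogonal complement in $\mathcal H$. Write $a$ for the value of slot $i$. The functions of degree at most $d$ are exactly those of the form
$$g(a)=g_0+g_1(a),\qquad g_0\in\mathcal H_0,\quad g_1(a)\in\mathcal H_1,$$
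where $g_1$ depends arbitrarily on $a$.

Let $H(a)$ be the symmetric operator on $\mathcal H$ with quadratic form $u\mapsto\mathbb E[f(a,\cdot)u^2]$. Its norm is at most $\Lambda$. Denote its blocks by $H_{00},H_{01},H_{10},H_{11}$. Taking $g_0=0$ and $g_1$ supported at one symbol shows that $H_{11}(a)\succeq(\theta+\eta)I$ for every $a$. Hence
$$\Sigma(a)=H_{00}(a)-H_{01}(a)\big(H_{11}(a)-\theta I\big)^{-1}H_{10}(a)$$
has norm at most $2\Lambda^2/\eta$, and
$$\min_{u\in\mathcal H_1}\big\langle g_0+u,(H(a)-\theta I)(g_0+u)\big\rangle=\langle g_0,(\Sigma(a)-\theta I)g_0\rangle. \tag{20}$$
Choose $g_1(a)$ to be the minimizer in (20). The hypothesis then gives $\mathbb E_a\Sigma(a)\succeq(\theta+\eta)I$.

By Lemma 3, the average of $\Sigma$ over the $M$ draws is at least $\theta I$, except with probability
$$\dim\mathcal H\cdot\exp\big(-M\eta^4/(128\Lambda^4)\big).$$
When it is, averaging (20) over the draws gives the bound $\theta$ on the new space. There are at most $n$ steps, so the total loss is at most $1/(2\Lambda)$. A union bound gives (19). ∎

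Lemma 4 needs strict positivity. The next lemma obtains it from very small changes of a few slots, which is what allows $\lambda$ to be small.

Let $Q\ge1$ be an integer and suppose that
$$\Omega_i=\{0\}\cup(\mathcal A_i\times\{1,\dots,Q\}).$$
Under $\pi_i$, a *level* $\ell$ is uniform on $\{0,\dots,Q\}$ and a label $a\in\mathcal A_i$ is drawn independently from a fixed law. All pairs $(a,0)$ are identified with $0$. *Lowering* a slot sends $(a,\ell)$ to $(a,\ell-1)$ and fixes $0$.

**Lemma 5.** *Let $D=2d+2$ and $\Theta\ge16n(Q+1)$. Suppose that for every set $I$ of at most $d$ slots there is a probability measure $P_I$ on $\Omega$ such that*

- *$\omega_I$ has law $\pi_I$;*
- *given any value of $\omega_I$, any $t\le D$ other slots have joint density at most $\Theta^t$ with respect to $\pi$.*

*Let $\Omega^\circ$ consist of the points obtained from the support of some $P_I$ by lowering a subset of $I$ once. Then there is a function $f$ with $|f|\le\Theta^{3D}$ such that*
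$$\mathbb E_\pi[fGg^2]\ge\Theta^{-3D}\,\mathbb E_\pi g^2$$
*whenever $g$ has degree at most $d$, $G$ has degree at most two, and $G\ge1$ on $\Omega^\circ$.*

*Proof.* For $J\subseteq I$, let $P_{I,J}$ be the image of $P_I$ under lowering the slots in $J$. Put $P=\sum_{I,J}P_{I,J}$. This measure is supported on $\Omega^\circ$, and the sum has at most $(2n+1)^d$ terms.

Lowering sends $\pi_i$ to a measure of density at most two. Hence every marginal of $P$ on at most $D$ slots has density at most $\Theta^{2D}$. Denote these densities by $f_J$. The orthogonal projection of $dP/d\pi$ onto functions of degree at most $D$ is
$$f=\sum_{|I|\le D}\ \sum_{J\subseteq I}(-1)^{|I\setminus J|}f_J.$$
Thus $|f|\le(2n+1)^D\Theta^{2D}\le\Theta^{3D}$. Since $Gg^2$ has degree at most $D$,
$$\mathbb E_\pi[fGg^2]=\int Gg^2\,dP\ge X^2,\qquad\text{where }X=\max_{I,J}\|g\|_{L^2(P_{I,J})}.$$
It remains to prove $\|g\|_{L^2(\pi)}\le\Theta^{3d}X$.

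Let $\Delta_iu$ be $u$ minus its value after lowering slot $i$, and put $\Delta_I=\prod_{i\in I}\Delta_i$. If $u$ vanishes when slot $i$ is $0$, then summing over levels and applying Cauchy–Schwarz gives
$$\|u\|_{L^2(\pi)}\le Q\,\|\Delta_iu\|_{L^2(\pi)}. \tag{21}$$
By inclusion–exclusion, $g=\sum_{|I|\le d}g_I$, where $g_I$ depends only on $\omega_I$ and vanishes if any slot of $I$ is $0$. Put $X_I=\|\Delta_Ig_I\|_{L^2(\pi)}$.

We have $\Delta_Ig=\sum_{I'\supseteq I}\Delta_Ig_{I'}$ and $\|\Delta_Ig\|_{L^2(P_I)}\le2^dX$. Take norms in $L^2(P_I)$. The hypotheses on $P_I$, followed by (21) in the slots of $I'\setminus I$, give
$$X_I\le2^dX+\sum_{I'\supsetneq I,\ |I'|\le d}(Q\Theta)^{|I'\setminus I|}X_{I'}.$$
Downward induction on $|I|$ yields $X_I\le2^d(3nQ\Theta)^{d-|I|}X$. Using (21) again,
$$\|g\|_{L^2(\pi)}\le\sum_IQ^{|I|}X_I\le\big(6n(n+1)Q\Theta\big)^dX\le\Theta^{3d}X.\qquad∎$$

With these lemmas we can prove the lower bound. It also excludes certificates of approximate optimality.

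**Theorem 3.** *Consider the Gaussian model under (2), with global minimizer $x^*$. Let $d\ge1$ and $N\ge(m/\lambda)^{Cd}$, where $C$ is sufficiently large. For sufficiently small $c,c_1>0$, the following hold with high probability.*

1. *If $\rho$ is subcritical and $m\le c\,m_1/d^3$, then $F\ge F(x^*)-c_1\lambda(1-q)s$ has no certificate of degree $d$.*
2. *If $m\le c\,m_2/d^3$, then $F\ge F(x^*)-\sigma^2/16$ has no certificate of degree $d$.*

*Proof.* Condition on a value of $A_S$ for which the assertions of Theorem 1 that involve only $A_S$ hold. Put $D=2d+2$. Note that $d\le L\le\sqrt s$.

*Parameters in case 1.* Let $S_0$ be the set of indices $i\in S$ with $\rho\xi_i^{2-q}\le(1-\gamma)\delta$, and put
$$V=U,\qquad w_0=0,\qquad \Gamma=c_1\lambda\delta s.$$
We have $\delta\ge s^{-1/4}$. Otherwise (4) would give $m_1\le25s\sqrt L$, contradicting $sL\le m\le cm_1$.

Let $\alpha=\gamma/10$. For $i\in S_0$ and $|x_i^*|\le t\le(1+\alpha)|x_i^*|$, Theorem 1 gives
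$$\rho t^{2-q}\le(1+\alpha)^4(1-\gamma)\delta\le(1-\gamma/2)\delta.$$
Hence $(\varphi(t)/t)'\le-\gamma\delta t^{q-2}/2$ on this interval. Let $z_i$ equal $(1+\alpha)x_i^*$ with probability $1/(1+\alpha)$, and $0$ otherwise. For a constant $c_2>0$, we obtain
$$\mathbb Ez_i=x_i^*,\qquad \mathbb E\varphi(z_i)\le\varphi(x_i^*)-c_2\delta. \tag{22}$$
We take $c_1=\min\{1,\gamma c_2/8\}$.

*Parameters in case 2.* Since $m\ge\sigma^2L/\lambda^2$, the hypothesis gives $\kappa(\max\{1,\sigma\})<1$. Hence $\sigma>1$. Put
$$S_0=\varnothing,\qquad V=\sigma,\qquad w_0=\Pi b,\qquad \Gamma=\sigma^2/16.$$

*Parameters in both cases.* Let $T\in(0,V]$ attain $\kappa(V)$. Then $T\ge3/4$, because $t_0\ge3/4$ in case 1 and $\kappa(V)<1$ in case 2. With a large constant $C_2$, define
$$k=\Big\lceil C_2D^{3/2}\sqrt{m/L}\;V/T\Big\rceil.$$
By (5), once $c$ is small in terms of $C_2$ and $c_1$,
$$\lambda k\varphi(T)\le2C_2D^{3/2}\lambda\sqrt{m/L}\;V\kappa(V)\le\Gamma. \tag{23}$$
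It follows that $4D\le k\le m$. Also $T\le V\le\sqrt m$ and, for large $s$, $\Gamma\ge\lambda$.

*The product space.* Let $Q=\lceil m^4/\lambda\rceil$. Let $\mathcal A$ be a $(1/N)$-net of the ball of radius two in $\mathbb R^m$, contained in that ball, with at most $(5N)^m$ points. Write $[a]$ for a nearest net point to $a$. We use $n=k+|S_0|\le2m$ slots of two kinds.

- There are $k$ *column slots*. The label has the law of $[a]$ with $a\sim\mathcal N(0,I/m)$. The symbol $(a,\ell)$ represents an extra column $a$ with coefficient $T\ell/Q$.
- Each $i\in S_0$ has a *support slot* with a single label. Level $\ell$ represents $z_i=(1+\alpha)x_i^*\ell/Q$.

Set $z_i=x_i^*$ on $S\setminus S_0$. Let $\widetilde F(\omega)$ be the objective (1) for the columns $A_S$ and these $k$ extra columns, with the coefficients described by $\omega$. Then $\widetilde F$ has degree at most two.

The residual has norm at most $Cm^{3/2}$ at every point, and $0\le\widetilde F\le Cm^3$. Lowering never increases the penalty. Lowering at most $d$ slots therefore increases $\widetilde F$ by at most $Cdm^2/Q\le\Gamma/2$.

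*The planted law.* We construct the measures required in Lemma 5. Fix a set $I$ of at most $d$ slots and an arbitrary value $\omega_I$. Call the other slots free. The number $k'$ of free column slots satisfies $k'\ge k/2\ge2D$.

Draw the free support slots independently as in (22). Let $w$ be $w_0-A_S(z_S-x_S^*)$ minus the contributions of the column slots in $I$. Then
$$w=w_1-A_Sv^\circ,\qquad \|w_1\|\le CdV, \tag{24}$$
where $w_1$ is deterministic and $v^\circ$ has independent centered entries bounded by $C$. In case 2, $v^\circ=0$.

Give each free column slot level $Q$ and label $[\tilde a_i]$, where
$$\tilde a_i=u_i-\frac1{k'}\sum_lu_l+\frac{w}{Tk'}$$
and the $u_i\sim\mathcal N(0,I/m)$ are independent of each other and of $w$. Since $T\sum_i\tilde a_i=w$, the residual before rounding is exactly $r-w_0$.

In case 2, this lowers the quadratic term by $\frac12\|\Pi b\|^2\ge4\Gamma$. In case 1, the quadratic term is unchanged. There (22) and Chebyshev's inequality show that, with high probability, the penalty on $S$ falls by at least $4\Gamma$. Indeed, the fluctuations and the fixed slots contribute $O(\lambda\sqrt s)$, whereas $\delta s\ge s^{3/4}$.

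By (24), $\|w\|/(Tk')\le\frac12$ for large $C_2$. Thus all $\|\tilde a_i\|\le2$ with high probability, and rounding then changes the objective by at most $Cm^3/N\le\Gamma/2$. Together with (23), this gives, with high probability,
$$\widetilde F\le F(x^*)-\tfrac52\Gamma. \tag{25}$$

*Its marginals.* Let $J$ consist of $t$ free column slots, where $1\le t\le D$, and put $\tau=t/k'\le\frac12$. Given $w$, the law of $(\sqrt m\,\tilde a_i)_{i\in J}$ differs from the standard Gaussian law only in the component $\sqrt{m/t}\sum_{i\in J}\tilde a_i$. This component has covariance $(1-\tau)I$ and mean $\nu=\sqrt{tm}\,w/(Tk')$.

For two such laws with means $\nu$ and $\nu'$, a Gaussian integral shows that the inner product of their likelihood ratios is
$$(1-\tau^2)^{-m/2}\exp\frac{2\langle\nu,\nu'\rangle-\tau(\|\nu\|^2+\|\nu'\|^2)}{2(1-\tau^2)}.$$
Let $\psi_J$ be the density of the rounded labels in $J$ with respect to independent labels. Rounding does not increase its second moment, by Jensen's inequality. With $w'$ an independent copy of $w$, we get
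$$\mathbb E_\pi\psi_J^2\le e^{m\tau^2}\,\mathbb Ee^{\vartheta\langle w,w'\rangle},\qquad \vartheta=\frac{tm}{(1-\tau^2)(Tk')^2}\le\frac{6tL}{C_2^2D^3V^2}.$$
Here $\mathbb E_\pi$ refers to the independent labels.

In case 2, the last expectation is $e^{\vartheta\|w_1\|^2}$. In case 1, $\vartheta\le1$ because $U^2\ge L$. Applying Hoeffding's lemma first to $w$ and then to $w'$, we bound the expectation by
$$\exp\big(C\vartheta\|w_1\|^2+C\vartheta^2s\big).$$
Both $m\tau^2$ and $\vartheta\|w_1\|^2$ are at most $CtL/(C_2^2D)$. In case 1 the same holds for $\vartheta^2s$, since $V^4=sL$. Thus, for $C_2$ large,
$$\mathbb E_\pi\psi_J^2\le N^{\eta t/D},\qquad \eta=10^{-4}.$$

By Markov's inequality, the planted probability that $\psi_J>(8nN^{\eta/D})^t$ is at most $(8n)^{-t}$. The sum over all $J$ is at most $1/7$. Condition the planted law on (25) and on the absence of all these events. The conditioning event has probability at least $\frac12$.

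Including the levels costs a factor of at most $Q+1$ per slot. Hence any $t\le D$ free slots now have density at most $\Theta^t$, where
$$\Theta=16n(Q+1)N^{\eta/D}.$$
Drawing $\omega_I$ from $\pi_I$ and completing it by this conditioned law defines $P_I$.

*Passing to the actual columns.* Put $\zeta=F(x^*)-\Gamma$ and $G=(\zeta-\widetilde F)/\Gamma$. By (25) and the bound on lowering, $G\ge1$ on $\Omega^\circ$. Also $|G|\le Cm^3/\lambda$ everywhere. Let $f$ be given by Lemma 5. Since $N\ge(m/\lambda)^{Cd}$, both $f$ and $fG$ satisfy the hypotheses of Lemma 4 with $\Lambda=N^{1/100}$. They do not depend on the columns outside $S$.

Choose $k$ disjoint blocks in $S^c$, each of size $M=\lfloor(N-s)/k\rfloor\ge\sqrt N$. Give each column $j$ in these blocks an independent uniform level $\ell_j$. The symbols $([a_j],\ell_j)$ in the $i$-th block form a sample of the $i$-th column slot. The probability (19) tends to zero, so with high probability Lemma 4 applies to both $f$ and $fG$. With high probability all $\|a_j\|\le2$ as well.

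A point $\omega$ of the sampled space selects one column $j$ from each block. Set $z_j=T\ell_j/Q$ for the selected columns and $z_j=0$ elsewhere outside $S$, and define $z_S$ as before. Each $z_j$ depends on at most one slot. A function of $z$ of degree at most $d$ therefore has degree at most $d$ in $\omega$. Moreover $|F(z(\omega))-\widetilde F(\omega)|\le Cm^3/N$.

For every such function $g$, we conclude that
$$\widehat{\mathbb E}[fg^2]\ge0,\qquad \widehat{\mathbb E}[f(\zeta-F)g^2]\ge\Big(\frac{\Gamma}{2\Lambda}-\frac{C\Lambda m^3}{N}\Big)\widehat{\mathbb E}g^2,$$
and the factor in parentheses is positive.

A certificate (3) would give $p_0+(\zeta-F)p_1+(\zeta-F)=0$. Multiply by $f$ and apply $\widehat{\mathbb E}$. The first two terms are nonnegative and the third is positive, a contradiction. ∎

Theorems 2 and 3 together give the threshold.

**Corollary 1.** *In the Gaussian model under (2), let $\rho$ be subcritical, $d\ge d_0$ and $N\ge(m/\lambda)^{Cd}$. With high probability, the inequality $F\ge\min F$*

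- *has a certificate of degree $d$ if $m\ge C_1m_*$;*
- *has no certificate of degree $d$ if $m\le c\,m_*/d^3$.*

*Proof.* The first assertion is Theorem 2. For the second, take $c\le\frac13$, so that $sL\le m\le m_*/3$. Then $\max\{m_1,m_2\}\ge m_*/3$, and Theorem 3 applies after decreasing $c$. A certificate for one bound gives a certificate of the same degree for every smaller bound, so the assertion follows. ∎

For $\rho=0$ we have $\kappa(V)=V^{q-1}$, and (5) becomes
$$m_*=sL+(1-q)^2s^{2-q/2}L^{1-q/2}+\frac{\sigma^2\max\{1,\sigma\}^{2-2q}L}{\lambda^2}.$$
By (4), the second term is $O(sL)$ exactly when $1-q=O((L/s)^{1/4})$. For fixed $q$ and fixed $\rho>0$, the function $\kappa$ lies between positive constants, so $m_*$ has order $s^{3/2}L^{1/2}+\sigma^2L/\lambda^2$. These formulas and the supercritical case of Theorem 2 give the table in Section 1.

## 5. Conclusion

For Gaussian elastic $\ell_q$ regularization under (2), the global minimizer is easy to find, but proving its optimality can take polynomially more measurements. When the ridge weight is subcritical and $N\ge(m/\lambda)^{Cd}$, formula (5) gives the threshold up to constants for certificates of fixed degree $d\ge d_0$, and Algorithm 1 attains it. A supercritical ridge weight removes the gap between finding and certifying.

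The lower bound concerns certificates of the form (3), not all polynomial-time algorithms. We have not proved it for a fixed polynomial $N=m^{O(1)}$ with unbounded degree. The behavior inside the critical window of $\rho$ and the exact dependence on $d$ also remain open.
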